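# The Sample Cost of Barrier Curvature: Heavy-Tailed Kernels for Penalized Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sample-based Penalized Predictive Control (PPC) replaces an unknown constraint by the negative logarithm of a kernel density estimate, and its guarantees assume that this barrier has positive curvature $\kappa$. We ask which kernels deliver that curvature, and at what cost in samples. For uniform samples from a convex body in $\mathbb R^m$ and bandwidth $h$, the Gaussian kernel needs $\exp(\Omega(h^{-2}))$ samples. Heavy tails remove this cost. Although the Student kernel with $\nu$ degrees of freedom is not log-concave, we prove that its population barrier is convex on every convex feasible set if and only if $\nu\ge m-1$. In that range, positive empirical curvature costs $\Theta(h^{-(m+2\nu+4)}\ln(1/h))$ samples. With this budget every PPC iterate is feasible, and the iterates contract to an $O(h)$-optimal action. The threshold follows from our main geometric result (Theorems 1 and 2), the optimal Brunn–Minkowski exponent of a smooth radial convex measure on convex bodies containing the origin. It extends a recent sharp Gaussian inequality of Yang to heavy-tailed measures.

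## I. Introduction

A Planner that sees its constraints only through feasibility samples must turn them into an objective it can descend. Li [1], building on [2], fits a Gaussian kernel density estimate (KDE) $\hat p$ and minimizes the free energy $c(u)-\beta\ln\hat p(u)$. The contraction, regret and safety bounds of [1] all depend on the *barrier curvature* $\kappa$, the least eigenvalue of $-\nabla^2\ln\hat p$ over the learned feasible set. Positivity of $\kappa$ is assumed there.

The Gaussian looks like the right kernel for this assumption. By Prékopa's theorem [3], smoothing a convex set with a log-concave kernel gives a log-concave density. But deep inside a uniformly sampled set, all of the curvature comes from the part of the kernel that reaches the boundary. For a Gaussian that part is exponentially small, and sampling noise overwhelms it. A heavy tail reaches the boundary, but Prékopa's theorem no longer applies.

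This tension leads to our question. *Which kernels give positive barrier curvature on the whole feasible set, and how many feasibility samples does it take?*

We answer it for convex feasible sets. The Planner needs convexity only at feasible actions, where the feasible set contains the center of the kernel. Under this restriction Prékopa's conclusion survives for heavy tails, up to a sharp threshold.

*1) Density Models as Constraints:* Scores of smoothed densities are used for constrained optimization in [1], [4]. Hazelton [5] tests log-concavity through the smallest bandwidth at which a KDE is log-concave, and Geshkovski, Rigollet and Sun [6] count the modes of a Gaussian KDE of Gaussian data. These works do not determine the sample size at which the curvature becomes positive.

*2) Concavity of Heavy-Tailed Measures:* On general sets the Student measure is only $(-1/\nu)$-concave, by Borell's theory [7]. Cordero-Erausquin and Rotem [8] obtain the exponent $1/m$ on origin-symmetric convex sets, a class that translation does not preserve. Elliptical chance constraints become convex at high probability levels [9]. An Ehrhard-type inequality for Cauchy-type measures is due to Huang, Tang and Wang, and is extended in [10] under conditions on the reciprocal logarithmic slope related to ours. It implies log-concavity among sets of large measure. It does not do so near a sharp corner, where the measure is small and the Student distribution function is log-convex.

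*3) Convex Bodies Containing the Origin:* On this class, Kolesnikov and Livshyts [11] proved the Gaussian exponent $1/(2m)$, and [12], [13] treat homogeneous convex potentials. The closest work is that of Yang [14], who found the optimal Gaussian exponent. We use his idea of choosing the source of a Neumann problem ray by ray, which he suggested should extend to other radial measures. His solution of the ray problem uses Laguerre expansions and is specific to the Gaussian. We solve it for nonconvex potentials and retain a remainder that gives strict curvature. The use of thin cones as test sets comes from [13], [15].

**Contributions.** *First*, we compute the optimal exponent for smooth radial convex measures (Theorems 1 and 2). The Student kernel always gives a convex barrier exactly when $\nu\ge m-1$. Kernels with a flatter top reach every tail index $\nu>\sqrt m-1$, which is optimal among the regular kernels defined below (Corollary 1).

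*Second*, we show that these kernels have curvature of order at least $h^\nu$ (Theorem 3). We determine their sample cost up to a constant factor and prove that the Gaussian cost is exponential (Theorem 4).

*Third*, we obtain exact feasibility, contraction and near-optimality of PPC with no curvature hypothesis (Theorem 5).

## II. Problem Formulation

We fix a time step and a context, and write $\mathcal M\subset\mathbb R^m$, $m\ge2$, for the set of feasible actions.

**Notation.** We put $k=m-1$ and write $|A|$ for volume. A positive function $\Psi$ is *$\gamma$-concave* if $\Psi^\gamma/\gamma$ is concave, or $\ln\Psi$ when $\gamma=0$. For a $C^2$ function of one variable this means $\Psi\Psi''\le(1-\gamma)\Psi'^2$. Constants $C$ and those implicit in $\lesssim$ depend only on $m$ and the kernel in Section III. In Section IV they may also depend on $\mathcal M$.

### A. Feasibility Samples

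**Assumption 1** (Convex Feasible Set). *$\mathcal M$ is a convex body with diameter $D$ and inradius $r_{\mathcal M}$. The samples $U_1,\dots,U_N$ are independent and uniform on $\mathcal M$.*

Convexity holds for input-affine dynamics with convex state and input constraints. Rejection sampling from a uniform proposal produces the uniform law.

### B. Kernels

**Assumption 2** (Radial Convex Kernel). *$K(y)=e^{-V(\|y\|)}$ is a $C^2$ probability density, $V\in C^3(0,\infty)$, and for $r>0$,*
$$V'(r)>0,\qquad \zeta(r):=V''(r)+V'(r)^2/m\ge0 .$$

The last condition says that $K^{-1/m}$ is convex, so $d\mu=K\,dy$ is a convex measure in the sense of [7]. We also write $K(r)=e^{-V(r)}$. Near $0$, $V''$ is bounded and $V'=O(r)$. Both assumptions are in force throughout.

We call $K$ *regular* if, in addition, $1/V'$ is convex and $(rV')'>0$. Its *tail index* is $\nu=\lim_{r\to\infty}rV'(r)-m$, which is positive by integrability. The Gaussian is regular, and so are the *power kernels*
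$$K_{\nu,\ell}(r)\propto(1+r^\ell)^{-(m+\nu)/\ell},\qquad \nu>0,\quad \ell\in\{2,4,6,\dots\}.$$
Indeed, they satisfy
$$\frac1{V'}=\frac{r^{1-\ell}+r}{m+\nu},\qquad \zeta\ge\Big(\frac1m-\frac1{m+\nu}\Big)V'^2. \tag{1}$$
The case $\ell=2$ is the Student kernel.

### C. Barrier Curvature

The KDE and its mean are
$$\hat p(u)=\frac1{Nh^m}\sum_{i=1}^NK\Big(\frac{u-U_i}h\Big),\qquad p_h=\mathbb E\,\hat p .$$
We rescale them as
$$\hat F=|\mathcal M|\,\hat p,\qquad F(u)=|\mathcal M|\,p_h(u)=\mu\big((\mathcal M-u)/h\big). \tag{2}$$

**Definition 1.** The *barrier curvature* of a density $p$ on $\mathcal M$ is $\kappa(p)=\min_{u\in\mathcal M}\lambda_{\min}(-\nabla^2\ln p(u))$.

In [1] the minimum is taken over a superlevel set approximating $\mathcal M$. Our lower bounds on $\kappa$ pass to every subset of $\mathcal M$, and Remark 2 transfers the negative result.

**Problem $\mathcal P$.** Find the kernels for which $\kappa(p_h)\ge0$ for every $\mathcal M$ and $h$, and the sample size at which $\kappa(\hat p)>0$.

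## III. Curvature of the Population Barrier

The body $(\mathcal M-u)/h$ in (2) contains the origin exactly when $u$ is feasible. We therefore study $\mu$ on convex bodies containing the origin.

### A. Ray Profiles

Set $\omega(r)=r^kK(r)$ and
$$P(r)=\int_0^r\omega,\qquad b(r)=\int_0^rt^{k-1}K\,dt,\qquad a(r)=r^{k-1}K(r)+\int_0^rt^{k-1}V'K\,dt .$$
Then $a'=(k-1)r^{k-2}K$ and $ra>(k-1)b$, so $b/a$ is increasing. The *profile* with parameters $(\sigma,\tau)$ is
$$f=\frac{\sigma b-\tau a}{r^{k-1}K},\qquad\text{with}\quad g=\frac{f+\tau}r,\quad q=f'-g,\quad z=V''f+V'g .$$
Differentiating $fr^{k-1}K$, then $rg$, and then $q=\sigma+V'f-kg$ gives
$$f'+(k-1)g=\sigma+V'f,\qquad rg'=q,\qquad (q\omega)'=z\omega. \tag{3}$$
Since $f=-\tau+O(r)$, the functions $g,f',q,z$ are bounded near $0$. Hence $q\omega=O(r^{k+1})$.

**Lemma 1** (Extremal Profile). *For each $R>0$ there is a unique $\tau=\tau(R)$ for which the profile $f_R$ with parameters $(1,\tau)$ satisfies $q_R(R)=0$. The function $\tau$ is positive and $C^1$, and $f_R<0$ on $[0,R]$. Put $G(R)=\int_0^Rg_R\,\omega$ and $Z=P+G$. Then $Z>0$, and with all functions evaluated at $R$,*
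$$(RV'-k)f_R=k\tau-R,\qquad Z=f_R\,\omega+k\tau b,\qquad G'=(g_R+f_Rz_R)\,\omega. \tag{4}$$

*Proof.* For two profiles, integrating $(q_1f_2\omega)'$ and using (3) gives
$$\mathcal B(f_1,f_2):=\int_0^R\big[f_1'f_2'+(k-1)g_1g_2+V''f_1f_2\big]\omega=(q_1f_2\omega)(R)+\sigma_2\int_0^Rg_1\omega. \tag{5}$$
By Cauchy–Schwarz, $f'^2+(k-1)g^2\ge(\sigma+V'f)^2/k$. Since $V''\ge-V'^2/m$, completing the square gives
$$\mathcal B(f,f)+\sigma^2P(R)\ge\frac1{km}\int_0^R(V'f+m\sigma)^2\omega. \tag{6}$$

Let $f_0$ have parameters $(0,-1)$, so that $f_0>1$ and $g_0>0$ for $r>0$. By (5) and (6), $q_0(R)>0$. The $\tau$-derivative of $q(R)$ is $-q_0(R)$, so $\tau(R)$ exists, is unique, and is $C^1$.

By (5), $\mathcal B(f_R,f_0)=0$. Exchanging the arguments gives
$$(q_0f_R\,\omega)(R)=-\int_0^Rg_0\,\omega<0. \tag{7}$$
Thus $\tau>b(R)/a(R)$, and $f_R<0$ on $[0,R]$ because $b/a$ increases. Also $\mathcal B(f_R,f_R)=G$. Since $V'f_R+m\to m$ at $0$, inequality (6) gives $Z>0$.

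The first identity in (4) restates $q_R(R)=0$. The second is the integral of $(f_R\omega)'=(1+g_R-k\tau/r)\omega$. Finally, differentiating $q_R(R)=0$ in $R$ gives $\tau'q_0(R)=z_R(R)$. Substitute this and (7) into $G'=g_R(R)\omega(R)-\tau'\int_0^Rg_0\omega$. ∎

### B. The Second Variation

Let $A$ be a smooth, positively curved convex body with $0$ in its interior, outer normal $\mathbf n$, and radial function $\rho$. Let $A_s$ be obtained by adding $s\psi$ to its support function, with $\psi$ smooth, and put $\Psi(s)=\mu(A_s)$. In polar coordinates define
$$f(r\theta)=f_{\rho(\theta)}(r),\quad g(r\theta)=g_{\rho(\theta)}(r),\quad \mathcal Z=\int_{S^{m-1}}Z(\rho(\theta))\,d\theta,\quad \lambda=\frac{\Psi'(0)}{\mathcal Z}.$$

**Lemma 2** (Second Variation with Remainder). *There is $w\in H^2(A)$ with*
$$\mathcal Lw:=\Delta w-V'\partial_rw=\lambda(1+g)\ \text{ in }A,\qquad \partial_{\mathbf n}w=\psi(\mathbf n)\ \text{ on }\partial A. \tag{8}$$
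*The field $Y=\nabla w-\lambda f\theta$ satisfies*
$$\Psi''(0)\le\frac{\Psi'(0)^2}{\mathcal Z}-\int_A\min\{\zeta,V'/r\}\,\|Y\|^2\,d\mu. \tag{9}$$

*Proof.* Put $\phi=\psi(\mathbf n)$. Let $\mathrm{II}$ be the second fundamental form, $\nabla_\partial$ the tangential gradient, and $H_\mu=\operatorname{tr}\mathrm{II}-\langle\nabla V,\mathbf n\rangle$. We use two results of Kolesnikov and Milman, neither of which requires convexity of $V$. The variation formulas [17, proof of Theorem 6.6] are
$$\Psi'(0)=\int_{\partial A}\phi K,\qquad \Psi''(0)=\int_{\partial A}\big(H_\mu\phi^2-\langle\mathrm{II}^{-1}\nabla_\partial\phi,\nabla_\partial\phi\rangle\big)K .$$
The weighted Reilly formula [16, Theorem 1.1] states, for smooth $w$ with $\partial_{\mathbf n}w=\phi$, that
$$\begin{aligned}\mathcal R(w)&:=\int_A\big[(\mathcal Lw)^2-\|\nabla^2w\|_{\rm HS}^2-\langle\nabla^2V\,\nabla w,\nabla w\rangle\big]d\mu\\&=\int_{\partial A}\big(H_\mu\phi^2-2\langle\nabla_\partial w,\nabla_\partial\phi\rangle+\langle\mathrm{II}\,\nabla_\partial w,\nabla_\partial w\rangle\big)K .\end{aligned}$$
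Completing the square gives $\Psi''(0)\le\mathcal R(w)$. This extends to all $w\in H^2(A)$ with $\partial_{\mathbf n}w=\phi$: subtract a smooth function with the same Neumann data and expand in Neumann eigenfunctions, which converges in $H^2$.

The source in (8) is bounded and has $\mu$-integral $\lambda\mathcal Z=\int_{\partial A}\phi K$. The Neumann problem is therefore compatible and has an $H^2$ solution [18, Ch. 2].

Fix $\theta$ and put $R=\rho(\theta)$ and $\varphi(r)=\partial_rw(r\theta)$. For almost every $\theta$, $\varphi$ is locally absolutely continuous on $(0,R]$ and $\int_0^R(\varphi^2+\varphi'^2)\omega<\infty$. Cauchy–Schwarz on the trace of the $k\times k$ tangential block gives
$$\|\nabla^2w\|_{\rm HS}^2\ge\varphi'^2+\frac{(\Delta w-\varphi')^2}k .$$
Also $\langle\nabla^2V\nabla w,\nabla w\rangle=V''\varphi^2+(V'/r)\|Y_\perp\|^2$, where $Y_\perp$ is the component of $Y$ orthogonal to $\theta$.

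Write $\varphi=\lambda f+e$, so that $e$ is the radial component of $Y$. By (3) and (8), $\Delta w-\varphi'=\lambda kg+V'e-e'$. Apart from the term in $Y_\perp$, the ray contributes to $\mathcal R(w)$ at most
$$\int_0^R\Big[\lambda^2(1+g)^2-(\lambda f'+e')^2-\frac{(\lambda kg+V'e-e')^2}k-V''(\lambda f+e)^2\Big]\omega .$$
We sort the terms by their degree in $e$.

- The constant terms give $\lambda^2(P+2G-\mathcal B(f,f))=\lambda^2Z(R)$.
- The linear terms give $-2\lambda\int_0^R(qe\omega)'=0$. Indeed, $q(R)=0$, while $q\omega=O(r^{k+1})$ and $\liminf_{r\to0}r^{k+1}e^2=0$.
- The quadratic terms give at most $-\int_0^R\zeta e^2\omega$, because $e'^2+(V'e-e')^2/k\ge V'^2e^2/m$.

Integration over $\theta$ proves (9). ∎

### C. The Optimal Exponent

Thin cones show that Lemma 2 loses nothing in the exponent.

**Theorem 1** (Optimal Brunn–Minkowski Exponent). *Let $\gamma\in\mathbb R$. The function $s\mapsto\mu((1-s)A_0+sA_1)$ is $\gamma$-concave on $[0,1]$ for all convex bodies $A_0,A_1$ containing the origin if and only if*
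$$\gamma\le\gamma(K):=1-\sup_{R>0}\frac{P(R)}{Z(R)} .$$

*Proof.* Let $\gamma\le\gamma(K)$. By approximation, assume that both bodies are smooth and positively curved, with $0$ in their interiors. Every intermediate body $A$ satisfies $\mu(A)=\int P(\rho)\,d\theta\le(1-\gamma)\mathcal Z$. Hence (9) gives $\Psi\Psi''\le(1-\gamma)\Psi'^2$.

Conversely, fix $R$, and put $\tau=\tau(R)$ and $f_*=f_R(R)$. The cones
$$A_s=\{(t,y)\in\mathbb R\times\mathbb R^k:\ \|y\|\le\varepsilon(t+s\tau),\ t\le R+sf_*\}$$
are homothetic, with vertex and height affine in $s$. For small $s\ge0$ they form a Minkowski segment and contain the origin. Dividing $\mu(A_s)$ by $\varepsilon^k$ and letting $\varepsilon\to0$ shows that
$$\Pi(s)=\int_{-s\tau}^{R+sf_*}(t+s\tau)^kK(|t|)\,dt$$
is $\gamma$-concave. We have $\Pi(0)=P$ and $\Pi'(0)=k\tau b+f_*\omega=Z$. By the definition of $f_R$ and (4),
$$\Pi''(0)=k\tau\big(\tau a+f_*R^{k-1}K\big)+f_*\omega\,\frac{k\tau+(k-RV')f_*}R=k\tau b+f_*\omega=Z .$$
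Thus $P(R)\le(1-\gamma)Z(R)$. ∎

For regular kernels the longest rays are the worst, and three moments decide the first part of Problem $\mathcal P$.

**Theorem 2** (Three-Moment Criterion). *Let $K$ be regular and $J_j=\int_0^\infty r^j|K'(r)|\,dr$. Then each $g_R$ is nonincreasing on $(0,R]$, the ratio $G/P$ is nonincreasing, and*
$$\gamma(K)=1-\frac{m-1}m\,\frac{J_{m-2}J_m}{J_{m-1}^2}. \tag{10}$$
*If $\gamma(K)\ge0$, then $\kappa(p_h)\ge0$ for every $\mathcal M$ and $h$. If $\gamma(K)<0$, there is a convex body $\mathcal M$ with $\kappa(p_h)<0$ for all small $h$.*

*Proof.* *Monotonicity.* Fix $R$, drop the subscript, and put $W=1/V'$. Then $W^2z=Wg-W'f$, so by (3)
$$(W^2z)'=-W''f+(W/r-W')\,q. \tag{11}$$
Here $-W''f\ge0$ by Lemma 1, and $W/r-W'>0$ because $(rV')'>0$.

The function $q\omega$ vanishes at $0$ and $R$. At a positive interior maximum we would have $z=0$ and $z'\le0$, whereas (11) gives $z'>0$. Hence $q\le0$. It follows that $g$ is nonincreasing and that $z(R)\ge0$. By (4),
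$$G'(R)\le g_R(R)\,\omega(R)\le\frac{G(R)}{P(R)}P'(R),$$
so $G/P$ is nonincreasing.

*The limit.* For large $R$ we have $RV'>m$, so (4) gives $|f_R(R)|\le R$. Since $K$ is decreasing and integrable, $R^mK(R)\to0$. Therefore
$$\tau(R)\to\frac{b(\infty)}{a(\infty)},\qquad Z(R)\to\frac{k\,b(\infty)^2}{a(\infty)} .$$
Now $a(\infty)=J_{m-2}$, $kb(\infty)=J_{m-1}$ and $mP(\infty)=J_m$, which proves (10).

*Curvature.* If $\gamma(K)\ge0$, Theorem 1 and (2) show that $F$ is log-concave on $\mathcal M$.

Suppose $\gamma(K)<0$, and let $\mathcal C_\varepsilon=\{(t,y):\|y\|\le\varepsilon t\}$. As $\varepsilon\to0$, the function $\varepsilon^{-k}\mu(\mathcal C_\varepsilon-se_1)$ converges pointwise to a multiple of
$$\Pi_\infty(s)=\int_{-s}^\infty(t+s)^kK(|t|)\,dt. \tag{12}$$
Its value and first two derivatives at $0$ are $P(\infty)$, $kb(\infty)$ and $ka(\infty)$, so $(\ln\Pi_\infty)''(0)>0$. For some fixed $\varepsilon,s_0>0$, log-concavity of $\mu(\mathcal C_\varepsilon-se_1)$ thus fails strictly at $s=0,s_0,2s_0$. Take $\mathcal M=\mathcal C_\varepsilon\cap\{t\le1\}$. Then $F(hse_1)\to\mu(\mathcal C_\varepsilon-se_1)$ as $h\to0$, so the failure persists for all small $h$. ∎

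**Corollary 1** (Tail Thresholds).

(i) *For the Student kernel,*
$$\gamma(K_{\nu,2})=1-\frac{Q(\nu)}{Q(m-1)},\qquad Q(x)=\frac{\Gamma(\frac x2)\,\Gamma(\frac x2+1)}{\Gamma(\frac{x+1}2)^2} .$$
*Hence $\kappa(p_h)\ge0$ for every $\mathcal M$ and $h$ if and only if $\nu\ge m-1$.*

(ii) *A regular kernel with tail index $\nu<\infty$ and $\gamma(K)\ge0$ exists if and only if $\nu>\sqrt m-1$. In that case $K_{\nu,\ell}$ is one for all large $\ell$.*

*Proof.* For $K_{\nu,\ell}$, a beta integral gives $J_j\propto\Gamma(1+j/\ell)\,\Gamma((m+\nu-j)/\ell)$. Taking $\ell=2$ in (10) gives the formula in (i). The function $Q$ is strictly decreasing because $\Gamma'/\Gamma$ is strictly concave.

As $\ell\to\infty$,
$$\gamma(K_{\nu,\ell})\to\gamma_\nu:=1-\frac{(m-1)(\nu+1)^2}{m\,\nu(\nu+2)},$$
which is positive exactly when $(\nu+1)^2>m$.

Now let $K$ be any regular kernel of index $\nu$. Put $\upsilon=rV'$ and
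$$\Theta=r(\upsilon K)'+(m+\nu)\upsilon K=\big[r\upsilon'+\upsilon(m+\nu-\upsilon)\big]K>0 .$$
Integration by parts gives $\int_0^\infty r^{j-1}\Theta=(m+\nu-j)J_j$ for $j=m-2,m-1,m$. By Cauchy–Schwarz, $(\nu+1)^2J_{m-1}^2<\nu(\nu+2)J_{m-2}J_m$. Hence $\gamma(K)<\gamma_\nu$. ∎

**Remark 1** (Context). Suppose that the bodies $\mathcal M(\xi)$ have a convex graph $\{(u,\xi):u\in\mathcal M(\xi)\}$. By Theorem 1, the feasibility probability $\mu((\mathcal M(\xi)-u)/h)$ is then $\gamma(K)$-concave on that graph, jointly in action and context.

### D. Strict Curvature

Convexity alone would not survive sampling noise. The remainder in Lemma 2 supplies a margin, even at the threshold $\nu=m-1$.

**Theorem 3** (Polynomial Curvature). *Let $K=K_{\nu,\ell}$ with $\gamma(K)\ge0$. If $|\mathcal M|\ge Ch^m$, then*
$$\kappa(p_h)\ge\frac{|\mathcal M|\,h^\nu}{C\,D^{m+\nu+2}} .$$

*Proof.* *Step 1: long rays.* As $R\to\infty$, $\tau(R)$ converges, $RV'\to m+\nu$ and $R^2V''\to-(m+\nu)$. By (4), both $f_R(R)/R$ and $g_R(R)$ tend to $-1/(\nu+1)$. Hence $f_R(R)z_R(R)\to0$ and $G'\sim-\omega/(\nu+1)$.

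Since $\gamma(K)\ge0$, we have $G(\infty)\ge0$, so $G(R)\gtrsim R^{-\nu}$ for large $R$. By Theorem 2, for large $R$,
$$Z(\rho)/P(\rho)-1\gtrsim R^{-\nu}\qquad(0<\rho\le R). \tag{13}$$
Monotonicity of $g_\rho$ gives $0>f_\rho(r)\ge rg_\rho(\rho)-\tau(\rho)\ge f_\rho(\rho)-\tau(\rho)$. Consequently
$$|f_\rho(r)|+r|g_\rho(r)|\lesssim\rho\qquad(1\le r\le\rho). \tag{14}$$

*Step 2: translations.* Fix $u\in\mathcal M$ and a unit vector $v$. Put $A=(\mathcal M-u)/h$, $R=2D/h$ and $\Psi(s)=\mu(A+sv)=F(u-hsv)$. Both $|A|$ and $R$ are large by hypothesis. The derivatives of $\Psi$ are integrals of derivatives of $K$ over $A$. We may therefore approximate $A$ by a body as in Lemma 2 with $\rho\le R$.

Let $A'=A\cap\{r\ge1\}$. By (1), $\min\{\zeta,V'/r\}K\gtrsim R^{-m-\nu-2}$ on $A'$. Using (9), (13), $\Psi\le1$ and $|A|\lesssim R^m$,
$$\begin{aligned}-(\ln\Psi)''(0)&\ge\lambda^2\frac{\mathcal Z}{\Psi}\Big(\frac{\mathcal Z}{\Psi}-1\Big)+\int_{A'}\min\{\zeta,V'/r\}\|Y\|^2d\mu\\&\gtrsim R^{-m-\nu-2}\int_{A'}\big(\lambda^2R^2+\|Y\|^2\big)\,dy .\end{aligned} \tag{15}$$

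*Step 3: the boundary condition.* Let $\chi(y)=\langle v,y\rangle\chi_0(\|y\|)$, where $\chi_0$ is a fixed smooth function equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Since $\partial_{\mathbf n}w=\langle v,\mathbf n\rangle$, the divergence theorem gives
$$\int_A\partial_v\chi=\int_A\big(\langle\nabla w,\nabla\chi\rangle+\chi\Delta w\big).$$
The left side is $|A|-O(1)\ge|A|/2$. On the right we use $\|\nabla\chi\|\lesssim1$, $|\chi|\lesssim r$, $rV'\lesssim1$, (8) and (14). This gives
$$|A|\lesssim\int_{A'}\big(|\lambda|R+\|Y\|\big)\,dy .$$
By Cauchy–Schwarz, the last integral in (15) is $\gtrsim|A|$. Hence $-h^2\partial_{vv}\ln F(u)\gtrsim|A|R^{-m-\nu-2}$, which is the claim. ∎

## IV. From Samples to Safe Descent

### A. The Sample Cost of Curvature

Write $n=Nh^m$. We begin with a standard uniform estimate.

**Lemma 3** (Uniform Deviation). *Let $T:\mathbb R^m\to\mathbb R$ be bounded, Lipschitz and integrable, let $\vartheta:\mathcal M\to[0,1]$ be measurable, and put*
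$$\hat T(u)=\frac{|\mathcal M|}n\sum_i\vartheta(U_i)\,T\Big(\frac{u-U_i}h\Big).$$
*For $h,\epsilon\in(0,1)$, with $C$ depending only on $T$ and $\mathcal M$,*
$$\Pr\Big(\sup_{\mathcal M}|\hat T-\mathbb E\hat T|>\epsilon\Big)\le C(\epsilon h^{m+1})^{-m}e^{-n\epsilon^2/C}.$$

*Proof.* Each summand is $O(1/n)$ and the total variance is $O(1/n)$. The function $\hat T$ is $O(h^{-m-1})$-Lipschitz. Apply Bernstein's inequality on a net whose mesh is a small multiple of $\epsilon h^{m+1}$. ∎

**Theorem 4** (Sample Cost). *In (a) and (b), let $K=K_{\nu,\ell}$ with $\gamma(K)\ge0$. In (b) and (c), let $h\to0$ and $Nh^m\to\infty$, as for a consistent KDE. There is a constant $C$ such that the following hold.*

(a) *Let $h\le1/C$, $\delta\in(0,1)$ and*
$$N\ge Ch^{-(m+2\nu+4)}\ln\frac1{h\delta}. \tag{16}$$
*With probability at least $1-\delta$, everywhere on $\mathcal M$,*
$$C^{-1}h^\nu I\preceq-\nabla^2\ln\hat p\preceq Ch^{-2}I,\qquad\|\nabla\ln\hat p-\nabla\ln p_h\|\le h^{\nu+1}.$$

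(b) *If $N\le C^{-1}h^{-(m+2\nu+4)}\ln(1/h)$, then $\Pr(\kappa(\hat p)<0)\to1$.*

(c) *For the Gaussian kernel $K\propto e^{-r^2/2}$, if $N\le\exp(r_0^2/h^2)$ with a fixed $0<r_0<r_{\mathcal M}$, then $\Pr(\kappa(\hat p)<0)\to1$.*

*Proof.* *Part (a).* For $u\in\mathcal M$ and $h\le D$, the body $(\mathcal M-u)/h$ contains $(\mathcal M-u)/D$, which lies in the unit ball. Thus $F\ge K(1)|\mathcal M|/D^m$ on $\mathcal M$. The triple $(F,h\nabla F,h^2\nabla^2F)$ is bounded, and $h\nabla\ln F$ and $h^2\nabla^2\ln F$ are smooth functions of it.

Apply Lemma 3 to $K$ and its first and second partial derivatives, with $\vartheta=1$ and $\epsilon=\epsilon_0h^{\nu+2}$. Under (16), with probability at least $1-\delta$, the score error is $O(\epsilon_0h^{\nu+1})$ and the Hessian error is $O(\epsilon_0h^\nu)$. Choose $\epsilon_0$ small and use Theorem 3.

*Parts (b) and (c).* We compare signal and noise near the center of a largest inscribed ball. Fix $r_1<r_{\mathcal M}$, with $r_1>r_0$ in case (c). On a fixed short segment through that center, choose order $h^{-1/2}$ points $u_i$ with spacing $\sqrt h$, all at distance at least $r_1$ from $\partial\mathcal M$.

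*Signal.* We have $F(u_i)\to1$ uniformly in $i$. Derivatives of $K$ integrate to zero, so at each $u_i$,
$$h^2|\partial_{11}F|+(h\partial_1F)^2\le t_h:=\int_{\|y\|>r_1/h}|\partial_{11}K|+\Big(\int_{\|y\|>r_1/h}|\partial_1K|\Big)^2 .$$
In case (b), $t_h\lesssim h^{\nu+2}$. In case (c), $t_h=\exp(-(r_1^2+o(1))/(2h^2))$.

*Noise.* Let $T=\partial_{11}K$ and $\varsigma^2=|\mathcal M|\int T^2$, and put
$$X_i=\varsigma^{-1}\sqrt n\,h^2\,\partial_{11}(\hat F-F)(u_i).$$
Then
$$\operatorname{Cov}(X_i,X_j)=\frac1{\int T^2}\int_{(u_i-\mathcal M)/h}T(y)\,T\Big(y+\frac{u_j-u_i}h\Big)dy+O(h^m)=\delta_{ij}+O(\sqrt h),$$
because $T$ is integrable and $|T(y)|\lesssim1/(1+\|y\|)$.

We use the Berry–Esseen theorem for convex sets [19]. In fixed dimension, it bounds the normal approximation error of a standardized i.i.d. sum by a constant times the sum of the third absolute moments. Here that sum is $O(n^{-1/2})$, since each summand is $O(n^{-1/2})$.

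Put $\epsilon=n^{-1/3}+\sqrt h$ and $x=(\frac12\ln\frac1\epsilon)^{1/2}$. The standard normal tail at $x$ is $\alpha=\epsilon^{1/4+o(1)}$. Let $E_i$ be the event that
$$X_i>x,\qquad |h\,\partial_1(\hat F-F)(u_i)|\le n^{-1/3},\qquad \hat F(u_i)\ge\tfrac12 .$$
By Chebyshev's inequality, the last two conditions fail with probability $O(n^{-1/3})$. Hence $\Pr(E_i)=\alpha+O(\epsilon)$ and $\Pr(E_i\cap E_j)=\alpha^2+O(\epsilon)$ for $i\ne j$. Chebyshev's inequality for $\sum_i\mathbf 1_{E_i}$ now shows that some $E_i$ occurs with probability $1-O(\epsilon/\alpha^2)\to1$.

*Comparison.* On $E_i$, at the point $u_i$,
$$h^2\hat F\,\partial_{11}\ln\hat F=h^2\partial_{11}\hat F-\frac{(h\partial_1\hat F)^2}{\hat F}\ge\frac{\varsigma x}{\sqrt n}-4t_h-4n^{-2/3}. \tag{17}$$
Note that $x\to\infty$. In case (c), and in case (b) with $n\le1/h$, we have $nt_h^2\to0$. In case (b) with $n>1/h$, we have $x^2\ge\frac17\ln(1/h)$ for small $h$, while $nt_h^2\lesssim C^{-1}\ln(1/h)$. For large $C$, the right side of (17) is eventually positive in every case. ∎

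**Remark 2** (The Usual Bandwidth). Part (c) covers the choice $h\asymp N^{-1/(m+4)}$ of [1]. The points $u_i$ lie in every convex body sufficiently close to $\mathcal M$ in Hausdorff distance. Thus, with probability tending to one, no superlevel set both approximates $\mathcal M$ and satisfies the log-concavity hypothesis [1, Assumption 3]. This concerns uniform samples. The analysis in [1] posits a density vanishing at the boundary, and a nonuniform density can carry curvature of its own.

### B. Safety via Score Descent

Let $c$ be a convex $C^2$ cost with $\|\nabla c\|\le G_c$ and $\nabla^2c\preceq L_cI$ on $\mathcal M$, where $G_c>0$. With $\hat s=\nabla\ln\hat p$, the PPC iterates for $\mathcal F=c-\beta\ln\hat p$ are
$$u_{j+1}=u_j-\eta\big(\nabla c(u_j)-\beta\hat s(u_j)\big).$$

**Theorem 5** (Feasible Contraction). *Assume the hypotheses of Theorem 4(a), with $C$ enlarged. With probability at least $1-\delta$, the following hold simultaneously for all such costs, all $\beta\ge CG_ch$, all $0<\eta\le(L_c+C\beta h^{-2})^{-1}$, and all $u_0\in\mathcal M$.*

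(i) *Every iterate lies in $\mathcal M$.*

(ii) *$\mathcal F$ has a unique critical point $u^*$ in $\mathcal M$, and $\|u_j-u^*\|\le(1-\eta\beta h^\nu/C)^j\|u_0-u^*\|$.*

(iii) *$c(u^*)-\min_{\mathcal M}c\le(m+1)\beta$.*

*Proof.* *Part (i).* Let $T=KV'/r$, which is bounded, Lipschitz and integrable, and positive off the origin. The score has the mean-shift form [20]
$$\hat s(u)=\sum_i\pi_i(U_i-u),\qquad\pi_i=\frac{|\mathcal M|\,T((u-U_i)/h)}{nh^2\hat F(u)} .$$
Here $\sum_i\pi_i\le h^{-2}\sup(V'/r)$, so $\eta\beta\sum_i\pi_i\le1$.

The depth $d(y)=\operatorname{dist}(y,\partial\mathcal M)$ is concave on $\mathcal M$. We claim that $S(u):=\sum_i\pi_id(U_i)\gtrsim1/h$ on $\mathcal M$. Take $\vartheta=\min\{d/h,1\}$ in Lemma 3, so that $S\ge\hat T/(h\hat F)$ and
$$\mathbb E\hat T(u)=\int_{(\mathcal M-u)/h}T(y)\,\vartheta(u+hy)\,dy .$$
Let $o$ be the center of a largest inscribed ball. The ball with center $(o-u)/D$ and radius $r_{\mathcal M}/(2D)$ lies in the unit ball. For $y$ in it, $u+hy\in\mathcal M$, and concavity gives $d(u+hy)\ge hr_{\mathcal M}/(2D)$. Hence $\mathbb E\hat T\gtrsim1$. Lemma 3 with a small constant $\epsilon$ gives $\hat T\gtrsim1$ and $\hat F\le2$, which proves the claim.

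Thus $\beta S\ge G_c$. The update from $u\in\mathcal M$ can be written as
$$\Big(1-\eta\beta\sum_i\pi_i\Big)u+\sum_i\eta\beta\pi_i\Big(U_i-d(U_i)\frac{\nabla c(u)}{\beta S(u)}\Big).$$
This is a convex combination of points of $\mathcal M$.

*Part (ii).* By Theorem 4(a), the eigenvalues of $I-\eta\nabla^2\mathcal F$ lie in $[0,1-\eta\beta h^\nu/C]$ on $\mathcal M$. The update is therefore a contraction of $\mathcal M$ into itself. Its fixed points are exactly the critical points of $\mathcal F$.

*Part (iii).* For $u,y\in\mathcal M$ and $0<t\le1$ we have $y+t(\mathcal M-y)\subset\mathcal M$. Restricting the integral defining $F$ to this subset and using $K(tr)\ge K(r)$ gives
$$F(y+t(u-y))\ge t^mF(u).$$
Equality holds at $t=1$, so $\langle\nabla\ln F(u),u-y\rangle\le m$. Since $\nabla c(u^*)=\beta\hat s(u^*)$,
$$c(u^*)-c(y)\le\beta\langle\hat s(u^*),u^*-y\rangle\le\beta(m+Dh^{\nu+1})\le(m+1)\beta .\qquad∎$$

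With $\beta=CG_ch$ the cost gap is $O(h)$, in analogy with the central-path bound of interior-point methods [21]. Curvature enters only in (ii). The barrier need not be convex outside $\mathcal M$, so the start must be feasible, and any sample will do.

## V. A Planar Example

For $m=2$ the threshold kernel is the Cauchy density $K(y)=(2\pi)^{-1}(1+\|y\|^2)^{-3/2}$. Then $2\pi F(u)$ is the solid angle subtended by $\mathcal M$ at height $h$ above $u$. Corollary 1 says that this angle is log-concave in $u$ as long as the observer stays above $\mathcal M$.

The extremal case can be checked by hand. The thin-wedge limit (12) is
$$2\pi\,\Pi_\infty(s)=\int_{-s}^\infty\frac{t+s}{(1+t^2)^{3/2}}\,dt=s+\sqrt{1+s^2}.$$
Its logarithm is $\operatorname{arsinh}s$, which changes from convex to concave exactly where the action enters the wedge. Table I lists the planar consequences of Corollary 1 and Theorem 4.

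**Table I. Barrier curvature for $m=2$.**

| Kernel | $\gamma(K)$ | Samples for $\kappa(\hat p)>0$ |
|---|---|---|
| Gaussian | $1-2/\pi$ (as in [14]) | at least $\exp((r_{\mathcal M}^2-o(1))/h^2)$ |
| Student, $\nu=2$ | $1-8/\pi^2$ | $\Theta(h^{-10}\ln(1/h))$ |
| Cauchy, $\nu=1$ | $0$ | $\Theta(h^{-8}\ln(1/h))$ |
| Student, $\nu<1$ | negative | fails on thin triangles even for $p_h$ |

## VI. Conclusion

For uniform feasibility samples, the tail of the kernel determines the cost of barrier curvature. A Gaussian tail makes it exponentially expensive, and too heavy a tail destroys it at sharp corners. In between, Theorem 2 identifies the regular kernels that always give a convex barrier, Theorem 4 gives the exact order of the sample cost for power kernels, and Theorem 5 yields a feasible, contracting controller.

Our results require a convex feasible set, so they do not cover the obstacle benchmark of [1]. The sample bounds are polynomial in $1/h$ for fixed $m$ but exponential in $m$. Nonconvex sets, adaptive proposals and the reuse of samples across contexts are left open.
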